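\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage{indentfirst}

\makeatletter
\renewcommand{\@biblabel}[1]{#1.}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\begin{center}
{\Large\bf Normal form and fractional powers of the derivative\\[2pt] with respect to a nonmonotone function}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.3cm

{\bf Abstract.} Let $g$ be a continuous function on $[a,b]$ which has finite $p$-variation for some $p$ and is not constant on any interval. We prove that $d/dg$, acting on the functions that are smooth with respect to $g$ and flat at $a$, is conjugate to a direct sum of ordinary derivatives $\pm d/dt$, one for each bar of the persistence barcode of $g$. The signed lengths of the bars form a complete invariant. This gives powers of $d/dg$ of all complex orders, satisfying the index law. For $g$ of bounded variation we find necessary and sufficient conditions for the fractional integrals to be bounded on $L^q(|dg|)$ and on the continuous functions vanishing at $a$, and for their approximations by powers of two-band matrices to converge at a given point. On the latter space, Stieltjes integration with respect to such a $g$ has a bounded square root whenever $g\in C^2$. For each $r<2$ there is $g\in C^r$ for which it has no bounded square root of any kind.

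\section{Introduction}

Fractional calculus with respect to a strictly increasing function $g$ reduces to the classical one. The substitution $\varphi\mapsto\varphi\circ g$ conjugates $d/dt$ to $D_g=d/dg$, and the Riemann--Liouville integrals to
\begin{equation}\label{RL}
I_g^\alpha f(x)=\frac1{\Gamma(\alpha)}\int_a^x(g(x)-g(s))^{\alpha-1}f(s)\,dg(s)
\end{equation}
(see \cite{SKM,FF}). Kolokoltsov and Shishkina \cite{KS} proposed to compute the powers of $D_g$ as limits of powers of a two-band matrix. They justified this for smooth increasing $g$ by Balakrishnan's semigroup formula \cite{Bal}, and they put fractional powers for nonmonotone measures $dg$ first on their list of further problems. Their earlier article \cite{KS24} proposes a semigroup construction for signed measures with countably many extrema.

Without monotonicity the substitution is no longer onto. Moreover, under the initial condition $f(a)=0$ the resolvent
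$$
(\lambda+D_g)^{-1}f(x)=\int_a^xe^{-\lambda(g(x)-g(s))}f(s)\,dg(s)
$$
grows exponentially as $\lambda\to+\infty$ as soon as $g$ decreases somewhere. So $-D_g$ generates no $C_0$-semigroup, and Balakrishnan's formula does not apply.

In this article we find the conjugation which replaces the substitution. Throughout, $g$ is a real continuous function on $[a,b]$, not constant on any interval, with finite $p$-variation for some $p\ge1$. This includes almost every path of fractional Brownian motion, for any Hurst index. The main result, Theorem \ref{Tmain}, is the identity
$$
D_g=Q\Big(\bigoplus_\xi\ve_\xi\frac{d}{dt}\Big|_{[0,\ell_\xi]}\Big)Q^{-1},\qquad \ve_\xi=\pm1,
$$
on the space $\cS_g$ of functions that are smooth with respect to $g$ and flat at $a$. The sum runs over the bars of the persistence barcode of $g$, and both $Q$ and $Q^{-1}$ are explicit. The bars play the part of Jordan blocks. We draw the following consequences.
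\begin{itemize}
\item The numbers $\ve_\xi\ell_\xi$ classify $D_g$ on $\cS_g$ up to conjugacy. For $g$ of bounded variation they also classify the operator $J_gf=\int_a^xf\,dg$ on $L^q(|dg|)$, $1\le q<\infty$, up to quasisimilarity.
\item On $\cS_g$ there are powers of all complex orders with the index law. Up to a choice of branch, they give the only roots of $J_g=D_g^{-1}$ in its bicommutant.
\item For $g$ of bounded variation, a potential condition on $|dg|$ is necessary and sufficient for \eqref{RL} to be bounded. For $g\in C^r$ it holds for all $\alpha\ge1/r$. This is sharp: on $L^1(|dg|)$ and on continuous functions vanishing at $a$, the operator $J_g$ may have no bounded root at all of any order $m>r$.
\item For $g$ of bounded variation, the matrix approximations of \cite{KS} to the integral of order $\alpha\in(0,1)$ converge at $x$ for all continuous $f$ with $f(a)=0$ exactly when the kernel in \eqref{RL} is absolutely integrable at $x$.
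\end{itemize}

The barcode and the elder rule which defines it come from persistent homology \cite{EH}. Picard \cite{Picard} expressed Young and rough integrals through the tree of excursions of a path. Bars are also known to describe constructible sheaves on the line \cite{KaSch} and the exponentially small eigenvalues of Witten Laplacians \cite{LNV}. Cyclic subspaces of weighted Volterra operators were studied by Domanov \cite{Dom}. The commutant and bicommutant of finite sums of multiples of the Volterra operator are described in \cite{DM}, partly following earlier work of Malamud. Our Lemma \ref{Lint} is a version of that description, and its second part is in the spirit of the uniqueness theorem of \cite{CM}. For increasing $g$ the matrix powers coincide with the generalized convolution quadrature of \cite{LFS,GLF}.

The second section contains an illustrative example. The third section introduces smooth functions and bars, and the fourth proves the normal form. The fifth section treats the classification and arbitrary powers. In the sixth section we pass to signed measures and bounded operators, and in the seventh we find the smoothness threshold. The eighth section is devoted to the matrix operator.

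\section{Illustrative example: a function with one fold}

Let $g$ rise from $0$ to $3$, fall to $2$, and rise to $5$. Regarded as a function of the level $y=g(x)$, a function $f$ consists of three branches: $u_1$ on $[0,3]$, $u_2$ on $[2,3]$ and $u_3$ on $[2,5]$. On each branch $D_g$ acts as $d/dy$. The branches are coupled by
$$
u_1(0)=0,\qquad u_1(3)=u_2(3),\qquad u_2(2)=u_3(2).
$$
Extend the branches by zero and put
$$
\varphi=u_1-u_2+u_3\ \text{ on }[0,5],\qquad \varphi^+=u_2-u_3,\quad \varphi^-=u_2-u_1\ \text{ on }[2,3].
$$
Then $\varphi$ is continuous, and the coupling turns into three separate conditions $\varphi(0)=0$, $\varphi^+(2)=0$, $\varphi^-(3)=0$. The branches are recovered from
$$
u_1=\varphi+\varphi^+,\qquad u_2=\varphi+\varphi^++\varphi^-,\qquad u_3=\varphi+\varphi^-.
$$
Thus $D_g$ is the direct sum of $d/dt$ on $[0,5]$, $d/dt$ on $[0,1]$ and $-d/dt$ on $[0,1]$. The lengths $5,1,1$ differ from the heights $3,1,3$ of the monotone pieces. They are the lengths of the bars of $g$.

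\section{Smooth functions and bars}

Let $d(s,t)$ be the oscillation of $g$ between $s$ and $t$. Let $\omega(s,t)$ be the supremum of $\sum|g(t_i)-g(t_{i-1})|^p$ over the partitions of $[s,t]$. The function $\omega$ is continuous and superadditive \cite[Chapter 5]{FV}, and $d^p\le\omega$. Functions other than $g$ are complex valued, and $\|\cdot\|$ is the supremum norm of a function. A smooth function is {\bf flat} at a point if it vanishes there with all its derivatives.

We define smoothness by Taylor's formula in powers of $g$, as for controlled paths \cite{Gub}. We write $f\in\cS_g$ if there are functions $f_0=f,f_1,f_2,\dots$ on $[a,b]$, all vanishing at $a$, such that for all $k\ge0$ and $n\ge1$
\begin{equation}\label{semi}
[f]_{k,n}=\sup_{s\ne t}\frac{|f_k(t)-P_s^{k,n}(g(t))|}{d(s,t)^n}<\infty,\qquad
P_s^{k,n}(y)=\sum_{j=0}^{n-1}f_{k+j}(s)\frac{(y-g(s))^j}{j!}.
\end{equation}
For each $s$ there are points $t\to s$ with $|g(t)-g(s)|\ge d(s,t)/2>0$. Along them $(f_k(t)-f_k(s))/(g(t)-g(s))\to f_{k+1}(s)$. Hence $f$ determines all the $f_k$, and we put $D_gf=f_1$. The seminorms \eqref{semi} make $\cS_g$ a Fr\'echet space on which $D_g$ is continuous. For $n>p$,
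$$
f(x)=\lim\sum_i\sum_{j=1}^{n-1}f_j(t_{i-1})\frac{(g(t_i)-g(t_{i-1}))^j}{j!}
$$
as the mesh of a partition of $[a,x]$ tends to zero. So $f=\int_a^xf_1\,dg$, in the Stieltjes sense if $p=1$ and in the sense of geometric rough paths in general.

\begin{lemma}\label{Lbump}
Let $\Omega\not\ni a$ be a relatively open interval in $[a,b]$ with $g=\sigma$ on its relative boundary. Let $\psi$ be smooth on $g(\overline\Omega)$ and flat at $\sigma$. Then $f=\one_\Omega\,\psi\circ g$ belongs to $\cS_g$, $f_k=\one_\Omega\,\psi^{(k)}\circ g$, and $[f]_{k,n}\le2\|\psi^{(k+n)}\|$. The space $\cS_g$ is uniformly dense among the continuous functions vanishing at $a$.
\end{lemma}
\begin{proof}
If $s,t\in\Omega$, the estimate is Taylor's formula. If neither point is in $\Omega$, there is nothing to prove. If exactly one of them, say $u$, is in $\Omega$, then $|g(u)-\sigma|\le d(s,t)$. By flatness, $|f_{k+j}(u)|\le\|\psi^{(k+n)}\|d(s,t)^{n-j}/(n-j)!$, which gives the estimate with the constant $2^n/n!\le2$.

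The functions obtained with $\Omega=(u,b]$ span an algebra closed under conjugation. For $s<t$, choose $u\in(s,t)$ with $g(u)\ne g(t)$, and $\psi$ with $\psi(g(t))=1$. Then $f(s)=0$ and $f(t)=1$. Density follows from the Stone--Weierstrass theorem.
\end{proof}

Let $\Omega$ be a connected component of $\{g>y\}$. Its {\bf top} is $a$ if $a\in\Omega$. Otherwise its top is the leftmost point at which $g$ attains its maximum over $\Omega$. A point $\xi\ne a$ which is the top of some component is a {\bf peak}.

As $y$ decreases, the component containing a peak $\xi$ grows, and eventually it contains $a$. The component at level $y$ is the union of those at the levels above $y$. Therefore the levels at which $\xi$ is the top form an interval $[\sigma_\xi,g(\xi))$. This interval is the {\bf bar} of $\xi$. We put $\ell_\xi=|g(\xi)-\sigma_\xi|$ and $\ve_\xi=1$, and denote by $\Omega_\xi$ the component of $\{g>\sigma_\xi\}$ containing $\xi$. Then $a\notin\Omega_\xi$, $g=\sigma_\xi$ on the relative boundary of $\Omega_\xi$, and $g(\overline{\Omega_\xi})=[\sigma_\xi,g(\xi)]$.

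{\bf Pits} are defined symmetrically from the sets $\{g<y\}$. For a pit, $\sigma_\xi>g(\xi)$ and $\ve_\xi=-1$. We write $\cB_+$ for the set of peaks, $\cB_-$ for the set of pits, and $\cB=\cB_+\cup\cB_-$. The next lemma has an obvious counterpart for pits.

\begin{lemma}\label{Lbars}
\begin{enumerate}
\item[(i)] At most $\omega(a,b)\ell^{-p}$ peaks have $\ell_\xi\ge\ell$. Hence $\sum\ell_\xi^M<\infty$ for $M>p$.
\item[(ii)] For $x\in[a,b]$, the peaks $\xi$ with $x\in\Omega_\xi$ form a finite (possibly empty) or infinite chain $\xi_1,\xi_2,\dots$ with $\Omega_{\xi_1}\supsetneq\Omega_{\xi_2}\supsetneq\cdots$. Put $\xi_0=a$. If $y<g(x)$, then the top of the component of $\{g>y\}$ containing $x$ is $\xi_k$, where $k$ is the number of $i\ge1$ with $\sigma_{\xi_i}\le y$.
\item[(iii)] The predecessor $\hat\xi$ of a peak $\xi$ in a chain does not depend on the chain. We have $g\ge\sigma_\xi$ between $\xi$ and $\hat\xi$, and either $\hat\xi=a$ or $g(\hat\xi)\ge g(\xi)$. For any peak $\zeta$,
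\begin{equation}\label{delta}
\one_{\Omega_\zeta}(\xi)-\one_{\Omega_\zeta}(\hat\xi)=\delta_{\xi\zeta}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
By the definition of a top,
\begin{equation}\label{anti}
\text{two distinct peaks cannot satisfy both }\xi\in\Omega_\zeta\text{ and }\zeta\in\Omega_\xi.
\end{equation}

(i) Take finitely many peaks with $\ell_\xi\ge\ell$, together with $a$, in increasing order. Of two neighbours, one is a peak $\xi$ such that $\Omega_\xi$ does not contain the other. So $g$ takes the value $\sigma_\xi$ between them, and $d\ge\ell$ there. Now use the superadditivity of $\omega$.

(ii) Components of superlevel sets are nested or disjoint, and $\Omega_\xi$ determines $\xi$. If $\Omega_\xi\subsetneq\Omega_\zeta$, then $\sigma_\zeta<\sigma_\xi$ and $g(\zeta)\ge g(\xi)$, so $\ell_\zeta>\ell_\xi$. By (i), each $\Omega_\xi$ lies in only finitely many others. This gives the chain.

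Let $\Omega$ be the component of $\{g>y\}$ containing $x$. If its top $\zeta$ is a peak, then $\sigma_\zeta\le y$ and $\Omega\subset\Omega_\zeta$. So in all cases the top is $\xi_k$ for some $k\ge0$, and $\sigma_{\xi_i}\le y$ for $1\le i\le k$. If $\sigma_{\xi_i}\le y$ for some $i>k$, then $\xi_k\in\Omega\subset\Omega_{\xi_i}$. This is impossible for $k=0$, and it contradicts \eqref{anti} for $k\ge1$.

(iii) The predecessor is the peak with the smallest $\Omega_\zeta\supsetneq\Omega_\xi$, or $a$ if there is none. This gives the independence of the chain and the comparison of $g(\hat\xi)$ with $g(\xi)$. By \eqref{anti}, the chain of the point $x=\xi$ ends with $\xi$. It is therefore the chain of $\hat\xi$ followed by $\xi$, which is \eqref{delta}. Finally, apply (ii) with $x=\xi$ and $y$ slightly less than $\sigma_\xi$. The top is $\hat\xi$, so $g>y$ between $\xi$ and $\hat\xi$. Let $y\uparrow\sigma_\xi$.
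\end{proof}

\section{Normal form of the derivative with respect to a function}

Let $\cE_\ell$ be the Fr\'echet space of the functions in $C^\infty[0,\ell]$ that are flat at $0$. We extend them by zero to negative arguments. On $\cE_\ell$ the operator $\partial=d/dt$ has the inverse $V\varphi(t)=\int_0^t\varphi$. Let $\cE_g$ be the space of families $(\varphi_\xi)_{\xi\in\cB}$, $\varphi_\xi\in\cE_{\ell_\xi}$, for which all the seminorms $\sup_\xi\|\varphi_\xi^{(k)}\|$ are finite. Define
\begin{equation}\label{Q}
\iota_\xi\varphi=\one_{\Omega_\xi}\,\varphi\big(\ve_\xi(g-\sigma_\xi)\big),\qquad Q(\varphi_\xi)=\sum_{\xi\in\cB}\iota_\xi\varphi_\xi.
\end{equation}

To invert $Q$ we need the sum of the values of $f$ at the crossings of a level, taken with the signs of the crossings. A rough function $g$ may cross almost every level of its range infinitely often, so we define this sum as a limit. Let $H=\one_{[0,\infty)}$.

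\begin{lemma}\label{Lcross}
Let $f\in\cS_g$, $k\ge0$ and $n>p$. As the mesh of a partition $(t_i)$ of $[a,x]$ tends to zero, the limit
\begin{equation}\label{F}
F_k(x,y)=\lim\sum_i\big(H(g(t_i)-y)-H(g(t_{i-1})-y)\big)P^{k,n}_{t_{i-1}}(y)
\end{equation}
exists uniformly in $y$ and does not depend on $n$. The quantity $\sup|F_k|$ is bounded by a continuous seminorm of $f$, and $F_k(a,\cdot)=0$. Moreover,
\begin{gather}
F_k(s,y)=F_k(t,y)\quad\text{if }y\notin g([s,t]),\label{local}\\
F_k(x,y)+\one_{\{y>g(x)\}}f_k(x)=\int_{-\infty}^yF_{k+1}(x,v)\,dv.\label{jump}
\end{gather}
\end{lemma}
\begin{proof}
Write $P_s=P_s^{k,n}$ and $\Xi(s,t)=(H(g(t)-y)-H(g(s)-y))P_s(y)$. For $s<u<t$,
$$
\Xi(s,u)+\Xi(u,t)-\Xi(s,t)=\big(H(g(t)-y)-H(g(u)-y)\big)\big(P_u(y)-P_s(y)\big).
$$
This vanishes unless $|y-g(u)|\le d(u,t)$. The $j$-th derivative of the polynomial $P_u-P_s$ at $g(u)$ is $f_{k+j}(u)-P_s^{k+j,n-j}(g(u))$. So the expression is at most $L\,\omega(s,t)^{n/p}$ in modulus, where $L=\sum_{j<n}[f]_{k+j,n-j}$.

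We use the sewing lemma \cite{Young,Gub}. It states that, under such a bound with exponent $n/p>1$, the sums of $\Xi$ over partitions of $[s,t]$ converge, the limit is additive in the interval, and it differs from $\Xi(s,t)$ by at most $C(n/p)L\,\omega(s,t)^{n/p}$. This gives uniform convergence. It also gives the bound on $F_k$, since $\Xi(a,x)=0$. Replacing $n$ by $n+1$ changes $\Xi(s,t)$ by $O(d(s,t)^n)$, which does not affect the limit. Property \eqref{local} is clear.

For \eqref{jump}, let $P=P_s^{k,n+1}$, so that $P'=P_s^{k+1,n}$. Then
\begin{align*}
\int_{-\infty}^y&\big(H(g(t)-v)-H(g(s)-v)\big)P'(v)\,dv=P(\min(g(t),y))-P(\min(g(s),y))\\
&=\big(H(g(t)-y)-H(g(s)-y)\big)P(y)+\one_{\{g(t)<y\}}f_k(t)-\one_{\{g(s)<y\}}f_k(s)+O(d(s,t)^{n+1}).
\end{align*}
Sum over a partition and pass to the limit.
\end{proof}

Put $F=F_0$. By \eqref{jump}, the function $F(x,\cdot)$ is smooth on either side of $g(x)$, its $k$-th derivative is the bounded function $F_k(x,\cdot)$, and
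\begin{equation}\label{rec}
f(x)=F(x,g(x)-0)-F(x,g(x)+0).
\end{equation}
We define
\begin{equation}\label{pi}
(\pi_\xi f)(t)=\ve_\xi\big(F(\xi,y)-F(\hat\xi,y)\big),\qquad y=\sigma_\xi+\ve_\xi t,\quad t<\ell_\xi,
\end{equation}
and extend $\pi_\xi f$ to $t=\ell_\xi$ by continuity.

\begin{theorem}\label{Tmain}
Let $g$ be continuous, of finite $p$-variation, and not constant on any interval. Then $Q$ is an isomorphism of $\cE_g$ onto $\cS_g$, with inverse $f\mapsto(\pi_\xi f)_{\xi\in\cB}$, and
\begin{equation}\label{normal}
D_g=Q\Big(\bigoplus_{\xi\in\cB}\ve_\xi\partial\Big)Q^{-1}.
\end{equation}
The series in \eqref{Q} converges absolutely in $\cS_g$. In particular, $D_g$ has a continuous inverse $J_g$ on $\cS_g$.
\end{theorem}
\begin{proof}
Fix an integer $M>p$. By Lemma \ref{Lbump} and flatness,
$$
[\iota_\xi\varphi]_{k,n}\le2\|\varphi^{(k+n)}\|\le2\ell_\xi^M\|\varphi^{(k+n+M)}\|.
$$
By Lemma \ref{Lbars}(i), the series converges absolutely and $Q$ is continuous. Also $D_g\iota_\xi=\ve_\xi\iota_\xi\partial$. It remains to identify the inverse. We give the arguments for peaks; those for pits are symmetric.

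By Lemma \ref{Lbars}(iii), both terms in \eqref{pi} are smooth for $y<g(\xi)$. By the same lemma and \eqref{local}, their difference vanishes for $y<\sigma_\xi$. Thus $\pi_\xi f\in\cE_{\ell_\xi}$ and $\|(\pi_\xi f)^{(k)}\|\le2\sup|F_k|$. So $f\mapsto(\pi_\xi f)$ maps $\cS_g$ continuously into $\cE_g$.

Next we prove $Q(\pi_\xi f)=f$. Fix $x$, and let $(\xi_i)$ be its chain of peaks. For $y<g(x)$ take $k$ from Lemma \ref{Lbars}(ii). Since $g>y$ between $x$ and $\xi_k$, we obtain from \eqref{local}
$$
F(x,y)=F(\xi_k,y)=\sum_{i=1}^k\big(F(\xi_i,y)-F(\xi_{i-1},y)\big)=\sum_{i\ge1}(\pi_{\xi_i}f)(y-\sigma_{\xi_i}).
$$
The terms with $i>k$ vanish because $y<\sigma_{\xi_i}$. The $i$-th term is $O(\ell_{\xi_i}^M)$ uniformly in $y$, so we may let $y\uparrow g(x)$. Together with the same argument for pits, this gives
$$
F(x,g(x)-0)=\sum_{\xi\in\cB_+}\iota_\xi\pi_\xi f(x),\qquad -F(x,g(x)+0)=\sum_{\xi\in\cB_-}\iota_\xi\pi_\xi f(x).
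$$
Now apply \eqref{rec}.

Finally, let $f=\iota_\zeta\varphi=\one_{\Omega_\zeta}\psi\circ g$ with $\zeta\in\cB$. In \eqref{F} use partitions containing those end points of $\Omega_\zeta$ that lie in $[a,x]$. The intervals outside $\overline{\Omega_\zeta}$ contribute nothing. On the others, $P_{t_{i-1}}^{0,n}(y)$ can be replaced by $\psi(y)$ with an error $O(d(t_{i-1},t_i)^n)$, and the sum telescopes:
\begin{equation}\label{Fbar}
F(x,y)=\one_{\Omega_\zeta}(x)\big(H(g(x)-y)-H(\sigma_\zeta-y)\big)\psi(y).
\end{equation}
If $\zeta$ is a peak, this equals $\one_{\Omega_\zeta}(x)\varphi(y-\sigma_\zeta)$ for $y<g(x)$, and zero for $y>g(x)$. Hence $\pi_\xi f=0$ for every pit $\xi$. For a peak $\xi$, formula \eqref{delta} gives $\pi_\xi f=\delta_{\xi\zeta}\varphi$. By continuity, $\pi_\xi Q(\varphi_\zeta)=\varphi_\xi$ for all families in $\cE_g$.
\end{proof}

\section{Classification and arbitrary powers}

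For $\alpha\in\mathbb C$ let $I^\alpha$ be the Riemann--Liouville operator on $\cE_\ell$:
$$
I^\alpha\varphi=\frac{t^{\alpha+n-1}}{\Gamma(\alpha+n)}*\varphi^{(n)},\qquad \operatorname{Re}\alpha+n>0.
$$
These operators form a group, and each is continuous uniformly over bounded sets of lengths $\ell$.

\begin{lemma}\label{Lint}
Let $T:\cE_\ell\to\cE_{\ell'}$ be a continuous linear map with $T\partial=\ve\,\partial T$, where $\ve=\pm1$.
\begin{enumerate}
\item[(i)] If $\ve=-1$, then $T=0$. If $\ve=1$, then for every large $M$ there is $\rho\in C[0,\ell']$ such that $T\varphi=\rho*\varphi^{(M)}$, with $\rho=0$ on $[0,\ell'-\ell]$ when $\ell'>\ell$. Hence, if $\varphi=0$ on $[0,c]$, then $T\varphi(t)=0$ for $t\le c+\max(\ell'-\ell,0)$.
\item[(ii)] If $\ve=1$, $\ell=\ell'$ and $T^m=V$, then $T=cI^{1/m}$ with $c^m=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For large $M$ we have $\|T\varphi\|\le C\|\varphi^{(M-2)}\|$. So $T_1=TV^{M-1}$ extends to a bounded map $L^1(0,\ell)\to C[0,\ell']$ with $T_1V=\ve VT_1$. Put $\rho=T_11$. Then
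$$
(T_1V\psi)(t)=\ve\int_0^t\psi(\ve(t-s))\rho(s)\,ds
$$
holds for $\psi=V^k1=t^k/k!$, and hence for every $\psi\in C(\mathbb R)$ by polynomial approximation. The left side depends only on $\psi|_{[0,\ell]}$. Taking $t=\ell'$, we see that $\rho(s)=0$ whenever $\ve(\ell'-s)\notin[0,\ell]$. Since $T=T_1V\partial^M$, the claims follow.

(ii) By (i), $T$ commutes with $I^{1/m}$, so $\prod_{c^m=1}(T-cI^{1/m})=0$. Each factor has the form $\varphi\mapsto\rho_c*\varphi^{(M)}$, and the convolution of all the $\rho_c$ vanishes on $[0,\ell]$. The difference of two of them is a nonzero multiple of a power of $t$, so at most one of them vanishes near $0$. By the Titchmarsh convolution theorem, one $\rho_c$ vanishes on all of $[0,\ell]$.
\end{proof}

Let $\ell_1^\pm(g)\ge\ell_2^\pm(g)\ge\cdots$ be the lengths of the bars in $\cB_\pm$, completed by zeros if necessary.

\begin{theorem}\label{Tclass}
Let $g$ and $h$ satisfy the assumptions of Theorem \ref{Tmain}. A continuous injective linear map $T:\cS_g\to\cS_h$ with $TD_g=D_hT$ exists if and only if $\ell_n^\pm(g)\le\ell_n^\pm(h)$ for all $n$ and both signs. An isomorphism with this property exists if and only if $\ell_n^\pm(g)=\ell_n^\pm(h)$ for all $n$ and both signs.
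\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{Tmain}, because the shift by $\ell'-\ell\ge0$ embeds $\cE_\ell$ into $\cE_{\ell'}$ and commutes with $\partial$.

For necessity, write $\ell_i=\ell_i^+(g)$ and $\ell'_j=\ell_j^+(h)$, and suppose that $c=\ell_n-\ell_n'>0$. The other sign is treated in the same way. Take $\psi_1,\dots,\psi_n\in C_c^\infty(\mathbb R)$ with supports in $[0,\infty)$. Let $f\in\cS_g$ have the coordinate $\psi_i(t-\ell_i+c)$ on the $i$-th positive bar for $i\le n$, and zero on all other bars.

These coordinates vanish on $[0,\ell_n']$. By Lemma \ref{Lint}, $Tf$ has zero coordinates on the negative bars and on the $j$-th positive bar for $j\ge n$. For $j<n$ its coordinate is a restriction of $\sum_i\rho_{ji}*\psi_i^{(M)}$. Here the $\rho_{ji}$ are compactly supported functions on $\mathbb R$ which do not depend on the $\psi_i$.

Compactly supported distributions form an integral domain under convolution. So the $n-1$ equations $\sum_i\rho_{ji}*\psi_i=0$ in $n$ unknowns have a nonzero solution. Convolving it with a test function and translating, we make it smooth and arrange that the union of the supports has minimum $0$. Then $f\ne0$ and $Tf=0$, so $T$ is not injective. For an isomorphism, apply this to $T$ and to $T^{-1}$.
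\end{proof}

For a pair $c=(c_+,c_-)$ of complex numbers define
$$
I^\alpha_{g,c}=Q\Big(\bigoplus_{\xi\in\cB}c_{\ve_\xi}I^\alpha\Big)Q^{-1},\qquad
\kappa_{\alpha,c}(u)=\frac{|u|^{\alpha-1}}{\Gamma(\alpha)}\big(c_+\one_{\{u>0\}}-c_-\one_{\{u<0\}}\big).
$$
We omit the index $c$ when $c=(1,e^{i\pi\alpha})$, and put $D_g^\alpha=I_g^{-\alpha}$. Thus $\kappa_\alpha(u)=u^{\alpha-1}/\Gamma(\alpha)$, with $\arg u=\pi$ for $u<0$. The {\bf bicommutant} of $J_g$ consists of the continuous operators that commute with every continuous operator commuting with $J_g$.

\begin{theorem}\label{Tpow}
Under the assumptions of Theorem \ref{Tmain}, the operators $I_g^\alpha$, $\alpha\in\mathbb C$, are continuous on $\cS_g$, and
$$
I_g^\alpha I_g^\beta=I_g^{\alpha+\beta},\qquad I_g^1=J_g,\qquad I_g^{-1}=D_g.
$$
For $\operatorname{Re}\alpha>0$,
\begin{equation}\label{kernel}
I_{g,c}^\alpha f(x)=\int_{\mathbb R}\kappa_{\alpha,c}(g(x)-y)F(x,y)\,dy.
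\end{equation}
The $m$-th roots of $J_g$ in its bicommutant are exactly the operators $I^{1/m}_{g,c}$ with $c_\pm^m=\pm1$.
\end{theorem}
\begin{proof}
Continuity and the group law follow from Theorem \ref{Tmain}. Both sides of \eqref{kernel} are continuous in $f$, and for $f=\iota_\zeta\varphi$ they agree by \eqref{Fbar}.

If $T$ commutes with $J_g$, Lemma \ref{Lint}(i) applies to its entries $\pi_\xi T\iota_\zeta$. They vanish for $\ve_\xi\ne\ve_\zeta$ and commute with $I^\alpha$ otherwise. So every $I^\alpha_{g,c}$ lies in the bicommutant.

Conversely, for $\ve_\xi=\ve_\zeta$ and $\ell_\xi\le\ell_\zeta$, the operator
\begin{equation}\label{E}
E_{\xi\zeta}f=\iota_\xi\big((V\pi_\zeta f)|_{[0,\ell_\xi]}\big)
\end{equation}
commutes with $J_g$. Let $R^m=J_g$, and let $R$ commute with all the $E_{\xi\zeta}$. Since $E_{\xi\xi}=\ve_\xi J_g\iota_\xi\pi_\xi$, the operator $R$ commutes with the projections $\iota_\xi\pi_\xi$. So it is diagonal. By Lemma \ref{Lint}(ii), its diagonal entries are $c_\xi I^{1/m}$ with $c_\xi^m=\ve_\xi$. Commutation with $E_{\xi\zeta}$ gives $c_\xi=c_\zeta$.
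\end{proof}

\section{Bounded powers: signed measures}\label{SBV}

From now on $g$ has bounded variation, and $\mu=|dg|$. The measure $\mu$ has full support and no atoms. By Banach's indicatrix theorem, its image under $g$ is $N(y)\,dy$, where $N(y)$ is the number of solutions of $g(x)=y$. In particular, the preimage of a Lebesgue null set is $\mu$-null.

Put $X_q=L^q(\mu)$ for $1\le q<\infty$, and let $X_\infty$ be the space of continuous functions vanishing at $a$. The operator $J_gf=\int_a^xf\,dg$ is bounded and injective on every $X_q$. By Lemma \ref{Lbump}, $\cS_g$ is dense in $X_q$.

\begin{lemma}\label{LBV}
We have $\cS_g=\bigcap_nJ_g^nX_q$, and the norms $\|D_g^kf\|_{X_q}$ define its topology. For $f\in\cS_g$, the measure $F(x,y)\,dy$ is the image of $f\,dg|_{[a,x]}$ under $g$. In particular,
\begin{equation}\label{Vpi}
\|V\pi_\xi f\|\le\|f\|_{L^1(\mu)}.
\end{equation}
\end{lemma}
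\begin{proof}
If $f\in\cS_g$, then $f_k=J_gf_{k+1}$ for all $k$. Conversely, a function in $\bigcap_nJ_g^nX_q$ determines such a sequence. Integration by parts gives
$$
f_k(t)-P_s^{k,n+1}(g(t))=\frac1{n!}\int_s^t(g(t)-g(u))^nf_{k+n+1}(u)\,dg(u),
$$
whence $[f]_{k,n}\le2\|f_{k+n+1}\|_{L^1(\mu)}$. Next, multiply the sum in \eqref{F}, with $k=0$, by a continuous function $\psi(y)$ and integrate in $y$. The result is
$$
\sum_i\int_{g(t_{i-1})}^{g(t_i)}\psi(y)P^{0,n}_{t_{i-1}}(y)\,dy,
$$
which tends to $\int_a^x\psi(g)f\,dg$. Now \eqref{Vpi} follows from \eqref{pi}.
\end{proof}

Consequently, a bounded operator intertwining $J_g$ and $J_h$ restricts to a continuous map $\cS_g\to\cS_h$. Also, the operators \eqref{E} extend to bounded operators on $X_q$.

Recall that two operators are {\bf quasisimilar} if they are intertwined in both directions by bounded injective operators with dense ranges.

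\begin{corollary}
Let $g$ have bounded variation and $1\le q<\infty$. Then $J_g$ on $L^q(\mu)$ is quasisimilar to $\mathcal V=\bigoplus_\xi\ve_\xi V$ on the $\ell^q$-sum $Y$ of the spaces $L^q(0,\ell_\xi)$. Two such operators $J_g$ and $J_h$ are quasisimilar if and only if $\ell_n^\pm(g)=\ell_n^\pm(h)$ for all $n$ and both signs.
\end{corollary}
\begin{proof}
The bars containing $y$ correspond to the components of $\{g\ne y\}$ not containing $a$. There are at most $N(y)$ of these, so $\sum\ell_\xi\le\mu([a,b])$. By \eqref{Vpi}, $Af=(V\pi_\xi f)$ extends to a bounded map $X_q\to Y$. The map $B(\varphi_\xi)=\sum\iota_\xi V\varphi_\xi$ is bounded from $Y$ to $X_q$.

By Theorem \ref{Tmain} and density, $A$ and $B$ intertwine $J_g$ and $\mathcal V$, and $BA=J_g^2$, $AB=\mathcal V^2$. These two squares are injective with dense ranges, hence so are $A$ and $B$. This proves the first statement and sufficiency in the second. Necessity follows from Theorem \ref{Tclass}.
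\end{proof}

For $0<\alpha<1$ put
$$
K_\alpha f(x)=\int_a^x|g(x)-g(s)|^{\alpha-1}f(s)\,d\mu(s),\qquad U_\alpha=K_\alpha1.
$$
We say that {\bf condition $(B_\alpha)$ holds in $X_q$} if $K_\alpha$ is bounded on $L^q(\mu)$ (for $q<\infty$), or if $\sup_xU_\alpha(x)<\infty$ (for $q=\infty$). Let $\alpha_g$ be the infimum of the $\alpha\in(0,1]$ for which
$$
\sup_\Delta\ |\Delta|^{\alpha-1}\int_\Delta N(y)\,dy<\infty,
$$
where $\Delta$ runs over all intervals.

\begin{theorem}\label{Tbdd}
Let $g$ have bounded variation, $1\le q\le\infty$, $0<\alpha<1$ and $m\ge2$.
\begin{enumerate}
\item[(i)] $I_g^\alpha$ extends to a bounded operator on $X_q$ if and only if $(B_\alpha)$ holds in $X_q$. The extension is then given by \eqref{RL}, $\mu$-almost everywhere if $q<\infty$ and everywhere if $q=\infty$.
\item[(ii)] $J_g$ has an $m$-th root in its bicommutant on $X_q$ if and only if $(B_{1/m})$ holds in $X_q$. These roots are then the extensions of the $I^{1/m}_{g,c}$ with $c_\pm^m=\pm1$.
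\item[(iii)] For every $q$, condition $(B_\alpha)$ holds if $\alpha>\alpha_g$ and fails if $\alpha<\alpha_g$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $f\in L^1(\mu)$ let $W_f(y)=\int_a^b|y-g(s)|^{\alpha-1}|f(s)|\,d\mu(s)$. Then $K_\alpha|f|\le W_f\circ g$, and the integral of $W_f$ over $g([a,b])$ is at most $C\|f\|_{L^1(\mu)}$. The image of $\mu$ is absolutely continuous, so
\begin{equation}\label{meas}
K_\alpha|f|<\infty\quad\mu\text{-a.e.},\qquad K_\alpha|f|\to0\text{ in $\mu$-measure as }\|f\|_{L^1(\mu)}\to0.
\end{equation}
By \eqref{kernel} and Lemma \ref{LBV}, for $f\in\cS_g$ and $U_\alpha(x)<\infty$,
\begin{equation}\label{RLc}
I^\alpha_{g,c}f(x)=\int_a^x\kappa_{\alpha,c}(g(x)-g(s))f(s)\,dg(s).
\end{equation}

We prove (i) for every $I^\alpha_{g,c}$ with $|c_\pm|=1$ and $c_+\ne c_-$. If $(B_\alpha)$ holds, then \eqref{RLc} shows that $I^\alpha_{g,c}$, which maps $\cS_g$ into itself, is bounded in the norm of $X_q$. Formula \eqref{RLc} then extends to $X_q$ by density.

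Conversely, let $I^\alpha_{g,c}$ be bounded, and first let $q<\infty$. By \eqref{meas}, formula \eqref{RLc} holds $\mu$-almost everywhere for every $f\in X_q$. The unit complex numbers $c_+$ and $-c_-$ are not opposite. So there are a real $\theta$ and $c_0>0$ with $\operatorname{Re}(e^{i\theta}\kappa_{\alpha,c}(u))\ge c_0|u|^{\alpha-1}$ for $u\ne0$. Taking $f=\phi\,dg/d\mu$ with $\phi\ge0$, we get $c_0K_\alpha\phi\le|I^\alpha_{g,c}f|$. Hence $K_\alpha$ is bounded.

Now let $q=\infty$. If $U_\alpha(x)<\infty$, the functional \eqref{RLc} on $X_\infty$ has norm $U_\alpha(x)/\Gamma(\alpha)$. So $U_\alpha$ is bounded on the set where it is finite, which is dense by \eqref{meas}. By Fatou's lemma $U_\alpha$ is lower semicontinuous, so it is bounded everywhere.

(ii) A root in the bicommutant restricts to $\cS_g$ and commutes with the operators \eqref{E}. By the proof of Theorem \ref{Tpow}, it equals $I_{g,c}^{1/m}$ with $c_\pm^m=\pm1$. In particular $c_+\ne c_-$, so $(B_{1/m})$ holds. Conversely, under $(B_{1/m})$ these operators are bounded. They lie in the bicommutant by Theorem \ref{Tpow}, Lemma \ref{LBV} and density.

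(iii) If $\alpha>\alpha_g$, a summation over dyadic intervals around $y$ gives $\sup_yW_1(y)<\infty$. Schur's test then gives $(B_\alpha)$ for all $q$. Conversely, assume $(B_\alpha)$, and let $G=g^{-1}(\Delta)$. By H\"older's inequality,
$$
\tfrac12|\Delta|^{\alpha-1}\mu(G)^2\le\int_GK_\alpha\one_G\,d\mu\le C\mu(G).
$$
Since $\mu(G)=\int_\Delta N\,dy$, this shows that $\alpha\ge\alpha_g$.
\end{proof}

\section{Smoothness threshold for the existence of roots}

For $r>1$ write $r=k+\gamma$ with $k\in\mathbb N$ and $0<\gamma\le1$. Let $C^r$ be the class of functions whose $k$-th derivative is H\"older continuous of order $\gamma$. In part (ii) of the next theorem, nothing is assumed about the root except that it is a bounded linear operator.

\begin{theorem}\label{Tsharp}
Let $r>1$.
\begin{enumerate}
\item[(i)] If $g\in C^r$ is not constant on any interval, then $I_g^\alpha$ is bounded on every $X_q$ for all real $\alpha\ge1/r$. In particular, $J_g$ has a bounded $m$-th root for every $m\le r$.
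\item[(ii)] There is $g\in C^r$, not constant on any interval, such that $J_g$ has no bounded $m$-th root on $X_1$ or on $X_\infty$ for any $m>r$. For $1<q<\infty$ it has no bounded $m$-th root on $X_q$ for any $m>r\min(q,q/(q-1))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We use Tarama's theorem \cite{Tarama}, in the form of \cite[Theorem A]{GG}. If $G\in C^{k+\gamma}$ on $[a,b]$, then $|G|^{1/(k+\gamma)}$ is absolutely continuous. Its variation is bounded in terms of $k$, $\gamma$, $b-a$, the suprema of $|G'|,\dots,|G^{(k)}|$, and the H\"older constant of $G^{(k)}$. Taking $G=g-y$ gives
$$
\sup_y\int_a^b|g(s)-y|^{1/r-1}|g'(s)|\,ds<\infty.
$$
By Schur's test, $(B_\alpha)$ holds for $1/r\le\alpha<1$, and Theorem \ref{Tbdd} applies. For $\alpha\ge1$, write $I_g^\alpha$ as a product of equal factors of order in $[1/r,1]$ when this is possible. In general its kernel is bounded, and \eqref{RL} applies directly.

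(ii) Fix a strictly increasing $C^\infty$ map of $[0,1]$ onto itself whose derivatives vanish at both ends. An \emph{arc} is an affine copy of its graph. For $k\ge1$ put
$$
\lambda_k=2^{-k},\quad \Delta_k=[1-2\lambda_k,1-\lambda_k],\quad N_k=2\lceil k^{-3}2^{k/r}\rceil+1,\quad \tau_k=k2^{-k/r}.
$$
The function $g$ starts with an arc from $-1$ to $0$. Then, for $k=1,2,\dots$ in turn, it crosses $\Delta_k$ along $N_k$ arcs, alternately up and down, each of duration $\tau_k$. It ends with an arc from $1$ to $2$. The total time is finite, since $\sum N_k\tau_k<\infty$. We have $\lambda_k\tau_k^{-r}\to0$, and all derivatives vanish at the ends of the arcs. Hence $g\in C^r$.

The point $b$ is a peak with $\Omega_b=(a,b]$ and $\ell_b=3$. Every other bar has the closure $\Delta_k$ for some $k$. Write $N_k=2n+1$ and number the arcs crossing $\Delta_k$. For $1\le i\le n$ there is a peak whose interval $\Omega_\xi$ consists of the arcs $2i-1$ and $2i$. There is also a pit whose interval consists of the arcs $2i$ and $2i+1$.

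For $f\in\cS_g$, regard its value $u_j$ on the $j$-th arc as a function of the level $y$ in the interior of $\Delta_k$. Do the same for its coordinates $\varphi=\pi_bf$ and $\varphi_i^\pm$ on these bars. By \eqref{Q},
\begin{equation}\label{arcs}
u_j=\varphi+\varphi^+_{\lceil j/2\rceil}+\varphi^-_{\lfloor j/2\rfloor}\quad(\varphi_{n+1}^+=\varphi_0^-=0),\qquad \varphi=\sum_j(-1)^{j-1}u_j.
\end{equation}

Suppose that $R$ is bounded on $X_q$ and $R^m=J_g$. Then $R$ commutes with $J_g$, so it acts continuously on $\cS_g$. Lemma \ref{Lint} applies to its entries $R_{\xi\zeta}=\pi_\xi R\iota_\zeta$. All bars other than that of $b$ have length at most $1/2$. Therefore $\pi_bRf=R_{bb}\pi_bf$ on $[0,5/2]$. By its convolution form, $R_{bb}$ induces an operator on $\cE_{5/2}$, and the $m$-th power of this operator is $V$. By Lemma \ref{Lint}(ii),
\begin{equation}\label{long}
\pi_bRf=cI^{1/m}\pi_bf\quad\text{on }[0,5/2],\qquad |c|=1.
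\end{equation}
This range covers the levels from $-1$ to $3/2$, and so every $\Delta_k$.

Fix a nonzero test function $\psi_0\ge0$ supported in $(0,1/2)$. Let $\psi$ be its rescaling from $[0,1]$ to $\Delta_k$, so that $\psi$ is supported in the lower half of $\Delta_k$. On the upper half, $I^{1/m}\psi\ge c_0\lambda_k^{1/m}$, with $c_0>0$ independent of $k$.

Consider functions $f$ supported on the arcs crossing $\Delta_k$, with each $u_j$ a constant multiple of $\psi$. They belong to $\cS_g$. By \eqref{arcs}, their coordinates are multiples of $\psi$ on the bar of $b$ and on the bars over $\Delta_k$, and vanish on all other bars. Negative bars are parametrized downwards, so the coordinates of $f$ on them vanish for $t\le\lambda_k/2$. By Lemma \ref{Lint}(i), the coordinates $\varphi_i^-$ of $Rf$ vanish on the upper half of $\Delta_k$.

First take $u_j=(-1)^{j-1}\psi$, so that $\pi_bf=N_k\psi$. By \eqref{arcs} and \eqref{long}, $Rf=cN_kI^{1/m}\psi$ on the upper half of the last arc. Comparing norms, we find
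$$
\|R\|_{X_q\to X_q}\ge c_1N_k^{1-1/q}\lambda_k^{1/m}.
$$

Next take $u_1=\psi$ and $u_j=0$ for $j>1$. Then $\varphi=\psi$, $\varphi_i^+=0$ and $\varphi_i^-=-\psi$. Since $\pi_bf=0$ on $[0,1]$, Lemma \ref{Lint}(i) shows that the coordinates $\varphi_i^+$ of $Rf$ vanish. Hence $Rf=cI^{1/m}\psi$ on the upper halves of all $N_k$ arcs, and
$$
\|R\|_{X_q\to X_q}\ge c_1N_k^{1/q}\lambda_k^{1/m}.
$$
Here $c_1>0$ does not depend on $k$. If $\max(1/q,1-1/q)>r/m$, one of these lower bounds tends to infinity with $k$, a contradiction.
\end{proof}

\section{Convergence of the matrix operator: signed measures}

Consider partitions $a=x_0<\dots<x_n=x$ with $\delta_j=g(x_j)-g(x_{j-1})\ne0$. Up to the order of the coordinates, the two-band matrix $\cA_n$ of \cite{KS} acts by
$$
(\cA_nf)(x_j)=\frac{f(x_j)-f(x_{j-1})}{\delta_j},\qquad 1\le j\le n,\qquad f(a)=0.
$$
We define its powers by the branch that sends the eigenvalue $1/\delta_j$ to $\delta_j^\alpha$ in $\cA_n^{-\alpha}$, with $\arg\delta_j\in\{0,\pi\}$.

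\begin{theorem}\label{Tmat}
Let $g$ have bounded variation, let $0<\alpha<1$, and let the mesh tend to zero.
\begin{enumerate}
\item[(i)] If $U_\alpha(x)<\infty$, which holds for $\mu$-almost every $x$, then for every $f\in X_\infty$
$$
(\cA_n^{-\alpha}f)(x)\to\int_a^x\kappa_\alpha(g(x)-g(s))f(s)\,dg(s).
$$
If $U_\alpha(x)=\infty$, then for every sequence of such partitions there is $f\in X_\infty$ for which $(\cA_n^{-\alpha}f)(x)$ is unbounded.
\item[(ii)] If $f=J_gh$ with $h\in L^1(\mu)$, then for $\mu$-almost every $x$
$$
(\cA_n^{\alpha}f)(x)\to\int_a^x\kappa_{1-\alpha}(g(x)-g(s))\,df(s).
$$
\end{enumerate}
For $f\in\cS_g$ these limits equal $I_g^\alpha f(x)$ and, $\mu$-almost everywhere, $D_g^\alpha f(x)$.
\end{theorem}
\begin{proof}
Let $\eta_1,\dots,\eta_n$ be independent exponential random variables with mean one. Put
$$
S_j=\sum_{i=j}^n\delta_i\eta_i,\qquad m_j=\max\big(|g(x)-g(x_{j-1})|,\,|g(x)-g(x_j)|\big).
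$$
We have $\E|S_j|\ge|\E S_j|=|g(x)-g(x_{j-1})|$. Conditioning on $\eta_j$ gives $\E|S_j|\ge\inf_z\E|\delta_j\eta_j+z|=c|\delta_j|$. Hence $\E|S_j|\ge c'm_j$.

The law of $S_j$ is log-concave. For any log-concave variable $S$ and $0<\beta<1$ we have $\E|S|^{-\beta}\le C_\beta(\E|S|)^{-\beta}$ by \cite{Guedon}. Therefore
\begin{equation}\label{neg}
\E|S_j|^{-\beta}\le C'_\beta\, m_j^{-\beta},\qquad 0<\beta<1.
\end{equation}

We claim that
\begin{equation}\label{prob}
(\cA_n^{-\alpha}f)(x)=\sum_{j=1}^nf(x_j)\,\delta_j\,\E\kappa_\alpha(S_j).
\end{equation}
This is a form of the representation of divided differences by B-splines (compare \cite{BGOO}). If the $\delta_i$ are distinct, then by \cite[Theorem 7]{KS} the coefficient of $f(x_j)$ is
$$
\delta_j\sum_{i=j}^nb_i\delta_i^{\alpha-1},\qquad b_i=\prod_{j\le l\le n,\ l\ne i}\frac{\delta_i}{\delta_i-\delta_l}.
$$
Expanding the characteristic function of $S_j$ in partial fractions shows that its law is the combination of the laws of $\delta_i\eta_i$ with coefficients $b_i$. Since $\E\kappa_\alpha(\delta\eta_1)=\delta^{\alpha-1}$, we obtain \eqref{prob}. Repeated values of $\delta_i$ are handled by continuity, with uniform integrability supplied by \eqref{neg}.

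Let $w_n(s)=\E\kappa_\alpha(S_j)$ for $s\in(x_{j-1},x_j]$. Let $Z=\{s\le x:g(s)=g(x)\}$, which is a $\mu$-null set. The variance of $S_j$ is at most $\mu([a,b])\max|\delta_i|$, which tends to zero. Using \eqref{neg} with $\beta>1-\alpha$ for uniform integrability, we get
\begin{equation}\label{wn}
w_n(s)\to\kappa_\alpha(g(x)-g(s))\quad\text{uniformly for $s$ outside any neighbourhood of }Z.
\end{equation}

(i) By \eqref{prob} and \eqref{wn}, convergence holds for every $f$ vanishing near $Z$, whatever the value of $U_\alpha(x)$. On $[x_{j-1},x_j]$ the function $g$ takes all values between its two end values, and these lie within $m_j$ of $g(x)$. So \eqref{neg} gives
$$
|\delta_j\E\kappa_\alpha(S_j)|\le C|\delta_j|m_j^{\alpha-1}\le C\int_{x_{j-1}}^{x_j}|g(x)-g(s)|^{\alpha-1}\,d\mu(s).
$$
If $U_\alpha(x)<\infty$, the contribution of a small neighbourhood of $Z$ is therefore uniformly small. A continuous cutoff completes the proof of convergence.

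Conversely, suppose that $(\cA_n^{-\alpha}f)(x)$ is bounded for every $f\in X_\infty$ along some sequence of partitions. By the Banach--Steinhaus theorem, the limit is at most $C\|f\|$ in modulus for all $f$ vanishing near $Z$. Hence $U_\alpha(x)\le C\Gamma(\alpha)$.

(ii) Since $\cA_n^\alpha=\cA_n^{-(1-\alpha)}\cA_n$, we have $(\cA_n^\alpha f)(x)=\int_a^xw_nh\,dg$, where $w_n$ is now formed with $1-\alpha$ in place of $\alpha$. After the change of variable $s\mapsto\mu([a,s])$ we may assume that $g$ is Lipschitz and $|g'|=1$ almost everywhere. The exceptional set has a null image under $g$. So for $\mu$-almost every $x$ we have $|g'(z)|=1$ at every $z\in Z$.

For such $x$ the set $Z$ is finite, and $|g(x)-g(s)|$ is comparable to $\operatorname{dist}(s,Z)$ on $[a,x]$. On each interval of a sufficiently fine partition, $\operatorname{dist}(s,Z)$ is at most twice its larger end value. Thus $|g(x)-g(s)|\le Cm_j$ on $[x_{j-1},x_j]$, and \eqref{neg} gives $|w_n(s)|\le C|g(x)-g(s)|^{-\alpha}$. By \eqref{meas}, $K_{1-\alpha}|h|(x)<\infty$ for $\mu$-almost every $x$. The claim follows from \eqref{wn} by dominated convergence.

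The last statement of the theorem follows from \eqref{RLc} and $D_g^\alpha=I_g^{1-\alpha}D_g$.
\end{proof}

\section{Conclusion}

On smooth functions flat at the initial point, differentiation with respect to a continuous, nowhere constant function of finite $p$-variation splits into ordinary differentiations on the bars of that function. Its fractional calculus is the corresponding direct sum of Riemann--Liouville calculi. For signed measures, the passage to bounded operators is governed by how strongly the crossings of $g$ concentrate near a level. The same potential decides whether the matrix approximations of the fractional integral converge at a point.

Two questions remain open. The convergence of the matrix powers is proved here only for $g$ of bounded variation. For $1<q<\infty$, Theorem \ref{Tsharp} does not decide whether some bounded $m$-th root, possibly outside the bicommutant, exists for every $g\in C^r$ when $r<m\le r\min(q,q/(q-1))$.

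\begin{thebibliography}{99}
\bibitem{SKM} \textsc{Samko, S.G., Kilbas, A.A., Marichev, O.I.} \textit{Fractional Integrals and Derivatives}, Gordon and Breach, {\bf 1993}.
\bibitem{FF} \textsc{Fernandez, A., Fahad, H.M.} A historical survey of fractional calculus with respect to functions ($\psi$-fractional calculus). \textit{Operator Theory: Advances and Applications} {\bf 2025}, {\em 307}, 257--278.
\bibitem{KS} \textsc{Kolokoltsov, V.N., Shishkina, E.L.} Matrix approach to the fractional calculus. arXiv preprint, December {\bf 2025}.
\bibitem{Bal} \textsc{Balakrishnan, A.V.} An operational calculus for infinitesimal generators of semigroups. \textit{Trans. Amer. Math. Soc.} {\bf 1959}, {\em 91}, 330--353.
\bibitem{KS24} \textsc{Kolokoltsov, V.N., Shishkina, E.L.} Fractional calculus for non-discrete signed measures. \textit{Mathematics} {\bf 2024}, {\em 12}, 2804.
\bibitem{EH} \textsc{Edelsbrunner, H., Harer, J.} \textit{Computational Topology: An Introduction}, American Mathematical Society, {\bf 2010}.
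\bibitem{Picard} \textsc{Picard, J.} A tree approach to $p$-variation and to integration. \textit{Ann. Probab.} {\bf 2008}, {\em 36}, 2235--2279.
\bibitem{KaSch} \textsc{Kashiwara, M., Schapira, P.} Persistent homology and microlocal sheaf theory. \textit{J. Appl. Comput. Topol.} {\bf 2018}, {\em 2}, 83--113.
\bibitem{LNV} \textsc{Le Peutrec, D., Nier, F., Viterbo, C.} Bar codes of persistent cohomology and Arrhenius law for $p$-forms. arXiv preprint, {\bf 2020}.
\bibitem{Dom} \textsc{Domanov, I.Yu.} On cyclic subspaces of the operator $(Vf)(x)=q(x)\int_0^xw(t)f(t)\,dt$. \textit{Russian Math. Surveys} {\bf 2003}, {\em 58}, 177--179.
\bibitem{DM} \textsc{Domanov, I.Yu., Malamud, M.M.} On the spectral analysis of direct sums of Riemann--Liouville operators in Sobolev spaces of vector functions. arXiv:0903.4069, {\bf 2009}.
\bibitem{CM} \textsc{Cartwright, D.I., McMullen, J.R.} A note on the fractional calculus. \textit{Proc. Edinburgh Math. Soc.} {\bf 1978}, {\em 21}, 79--80.
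\bibitem{LFS} \textsc{L\'opez-Fern\'andez, M., Sauter, S.} Generalized convolution quadrature with variable time stepping. \textit{IMA J. Numer. Anal.} {\bf 2013}, {\em 33}, 1156--1175.
\bibitem{GLF} \textsc{Guo, J., L\'opez-Fern\'andez, M.} Generalized convolution quadrature for non smooth sectorial problems. arXiv:2211.13862, {\bf 2022}.
\bibitem{FV} \textsc{Friz, P.K., Victoir, N.B.} \textit{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, {\bf 2010}.
\bibitem{Gub} \textsc{Gubinelli, M.} Controlling rough paths. \textit{J. Funct. Anal.} {\bf 2004}, {\em 216}, 86--140.
\bibitem{Young} \textsc{Young, L.C.} An inequality of the H\"older type, connected with Stieltjes integration. \textit{Acta Math.} {\bf 1936}, {\em 67}, 251--282.
\bibitem{Tarama} \textsc{Tarama, S.} On the lemma of Colombini, Jannelli and Spagnolo. \textit{Mem. Fac. Engrg. Osaka City Univ.} {\bf 2000}, {\em 41}, 111--115.
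\bibitem{GG} \textsc{Ghisi, M., Gobbino, M.} Higher order Glaeser inequalities and optimal regularity of roots of real functions. \textit{Ann. Sc. Norm. Super. Pisa Cl. Sci.} {\bf 2013}, {\em 12}, 1001--1021; arXiv:1107.2694.
\bibitem{Guedon} \textsc{Gu\'edon, O.} Kahane--Khinchine type inequalities for negative exponent. \textit{Mathematika} {\bf 1999}, {\em 46}, 165--173.
\bibitem{BGOO} \textsc{B\"ottcher, A., Garcia, S.R., Omar, M., O'Neill, C.} Weighted means of B-splines, positivity of divided differences, and complete homogeneous symmetric polynomials. arXiv:2001.01658, {\bf 2020}.
\end{thebibliography}
\end{document}
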